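# Buffer sizing with finite files: local stability of Compound TCP fluid networks and a critical tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability conditions used to size small router buffers assume a fixed set of flows that never finish. We study a fluid model in which flows arrive, send a file in the congestion avoidance phase of Compound TCP or Reno, and leave. Windows are not capped, and the time scales of windows and flows are not separated. File sizes may have any density on $[1,\infty)$ with finite mean, and the equilibrium loss probability is assumed to lie below an explicit constant. We show that local stability is governed by one gain per route, which depends on the file sizes only through the window averaged over packets. Up to a relative error that vanishes as this window grows, the threshold for a single route is $\pi/2$, whatever the file size distribution. In the same sense, a gain below $1$ on every route ensures local stability for every topology and all round trip times, and $1$ is the best such constant. We then size $M/M/1/B$ buffers as the load $\rho$ approaches one. A critical tail index appears, equal to $9/5$ for Compound TCP and $3/2$ for Reno. For lighter tails, $O(1/(1-\rho))$ packets ensure local stability. For heavier power-law tails, the size beyond which a single bottleneck is locally stable has order $\log(1/(1-\rho))/(1-\rho)$, and we find its exact leading constant.

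## I. Introduction

Small router buffers keep latency low, and there is a substantial theory of how small they may be [2]–[4]. One strand of it treats TCP and the queue as a delayed feedback loop, and chooses the buffer so that the loop does not oscillate. For Compound TCP [5], with increase parameters $\alpha$ and $k$, Ghosh, Jagannathan and Raina [1] work with the condition

$$\alpha B (w^*)^{k-1}<\pi/2. \tag{1}$$

Here $B$ is the buffer size and $w^*$ is the equilibrium window of flows with infinitely much data to send.

Real flows finish, and their sizes are heavy-tailed. The simulations in [1] show that this matters. At the same load, buffer and round trip time, Pareto files of shape $1.5$ produced oscillations, and files of shape $1.9$ did not. The accompanying analysis retains the equation for long-lived flows, and the file size distribution enters it only through its mean. This leaves two questions. What replaces (1) when flows arrive and depart? And what buffer size does the answer call for?

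### A. Dynamical properties

For long-lived flows, local stability is well understood. Johari and Tan [6] conjectured a decentralised condition with constant $\pi/2$ for networks with heterogeneous delays. Massoulié [7] proved it with constant $1$, and Vinnicombe [8] with $\pi/2$. Prabhakar and Raina [9] give such conditions for Compound TCP with small buffers. Short flows are usually added to these models as unresponsive noise [1], [10].

Flow-level models include arrivals and departures, but generally assume that rates adapt instantaneously [11], [13]. Lin, Shroff and Srikant [12] remove this assumption, but they ask whether backlogs stay finite rather than whether rates oscillate. Fluid models that track both windows and finite transfers appear in [14], [15], and ours is of that kind. We are not aware of an earlier stability criterion that covers window dynamics, feedback delays and general file sizes together.

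The difficulty is that a flow which slows down now finishes later. A loss therefore lowers the aggregate rate at first and raises it afterwards, and with heavy tails this echo occurs on all time scales. Our key step is to show that a transfer of *any* fixed size has a passive linear response, apart from a small start-up term. Passivity is preserved by averaging, so it holds for every file size distribution. For long-lived flows, passivity methods were developed by Wen and Arcak [16].

### B. Statistics of the file sizes

The statistic that matters turns out to be $\bar w$, the window averaged over all packets sent on a route. Let $\beta$ be the decrease parameter, and let $\sigma$ be the derivative of the route's loss probability with respect to the logarithm of the load. Define the gain

$$G=\beta\sigma\bar w .$$

For long-lived flows and small losses, this is the left side of (1).

Our contributions concern the fluid model of Section II, with the equilibrium loss bounded as in (6). In the first two, the thresholds hold up to a relative error $O(\bar w^{-(1-k)/2})$, uniformly in the file size distribution.

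1. A single route through a single bottleneck is locally stable if $G<\pi/2$ and unstable if $G>\pi/2$ (Result 1).
2. Any network is locally stable if $G<1$ on each route, and $\pi/2$ suffices when round trip times are equal (Result 3). With unequal round trip times, $1$ cannot be improved, even on one link (Result 2). So the constant $\pi/2$ of [8], [9] does not carry over to finite files.
3. For $M/M/1/B$ losses, we give a buffer size that ensures local stability and depends only on the protocol, the load and the route length. We also show exactly how the tail of the file sizes affects the leading term in heavy traffic (Result 4).

Section II describes and linearises the model. Sections III and IV treat a single bottleneck, and Section V treats general networks. Section VI derives the buffer sizing rules, and Section VII concludes.

## II. Compound TCP with finite files

### A. Fluid model

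A window $w$ grows by $\alpha w^{k-1}$ per acknowledgement and falls by $\beta w$ per loss, where $\alpha,\beta>0$ and $0\le k<1$. Compound TCP has $(\alpha,\beta,k)=(1/8,1/2,3/4)$, and Reno has $(1,1/2,0)$. We write

$$\gamma=\frac1{2-k},\qquad \delta=\frac{1-k}{2},\qquad g(w)=\alpha w^k+\beta w^2 .$$

There are finitely many links $l$ and routes $r$. Route $r$ has round trip time $\tau_r$ and forward delay $\tau_{rl}\in[0,\tau_r)$ to each of its links. Flows arrive on it at rate $\lambda_r>0$ and start with a window $w_0\ge1$. Their size $V_r\ge1$, in packets, has a density, a finite mean and tail $\bar F_r(z)=\mathbb P(V_r>z)$.

At time $t$, a flow of age $a$ has window $w_r(t,a)$ and has sent $z_r(t,a)$ packets, where

$$\tau_r(\partial_t+\partial_a)w_r=\alpha w_r^k(1-q_r(t))-\beta w_r^2q_r(t),\qquad \tau_r(\partial_t+\partial_a)z_r=w_r, \tag{2}$$

with $w_r(t,0)=w_0$ and $z_r(t,0)=0$. The flow is still active if its file exceeds $z_r$. The total rate on the route is therefore

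$$x_r(t)=\lambda_r\int_0^\infty \frac{w_r(t,a)}{\tau_r}\,\bar F_r(z_r(t,a))\,da. \tag{3}$$

Link $l$ has capacity $C_l$ and a continuous loss function $P_l$ with values in $[0,1]$. The loop is closed by

$$y_l(t)=\sum_{r\ni l}x_r(t-\tau_{rl})+n_l(t),\qquad q_r(t)=1-\prod_{l\in r}\Big(1-P_l\big(y_l(t-\tau_r+\tau_{rl})/C_l\big)\Big), \tag{4}$$

where $n_l$ is a disturbance. The return delays are positive, so solutions are obtained by the method of steps.

As in [1], the model omits slow start, window caps, retransmissions, queuing delay and the thinning of traffic by upstream losses. We make one further simplification: acknowledgements in (2) arrive at the current sending rate, rather than that of one round trip earlier. For long-lived flows this does not change the linearisation.

### B. Equilibrium and gain

If $q_r<1$ is constant, (3) gives $x_r=\lambda_r\mathbb E V_r$. So the equilibrium is fixed by the offered traffic. We denote its values by $x_r^*$, $y_l^*$, $q_r$, and put $\rho_l=y_l^*/C_l$ and $p_l=P_l(\rho_l)$.

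We assume that $P_l$ is continuously differentiable near $\rho_l$, with $p_l>0$ and $P_l'(\rho_l)>0$. The main example, supported empirically in [1], is the $M/M/1/B$ blocking probability

$$P(\rho)=\frac{\rho^B}{1+\rho+\dots+\rho^B}. \tag{5}$$

We also assume that

$$q_r\le q_0:=\frac{\alpha w_0^k}{2g(w_0)} \quad\text{for all } r. \tag{6}$$

For Compound TCP with $w_0=1$, this allows losses of up to $10\%$.

Let $\omega_r(z)$ be the equilibrium window of a flow that has sent $z$ packets. Define

$$\bar w_r=\frac{1}{\mathbb EV_r}\int_0^\infty \omega_r(z)\bar F_r(z)\,dz,\qquad \sigma_r=(1-q_r)\sum_{l\in r}\frac{\rho_lP_l'(\rho_l)}{1-p_l},$$

$$G_r=\beta\sigma_r\bar w_r,\qquad \Delta_r=8A\,\sigma_r\bar w_r^{\,1-\delta}. \tag{7}$$

Here $A$ is the constant of Lemma 3 below, which depends only on $\alpha,\beta,k,w_0$. Thus $\Delta_r/G_r=O(\bar w_r^{-\delta})$.

Stability refers to the non-linear system (2)–(4), at equilibrium for $t<0$ and subject to a bounded measurable disturbance for $t\ge0$.

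- The equilibrium is *locally stable* if, for some $K$, every sufficiently small disturbance gives $\sup|y-y^*|\le K\sup|n|$, and also $y(t)\to y^*$ when $n(t)\to0$.
- It is *unstable* if arbitrarily small disturbances of compact support drive $y$ out of a fixed neighbourhood of $y^*$.

### C. Linearisation

Fix a route, drop its index, and take its round trip time as the unit of time. The equilibrium window $w(a)$ at age $a$ solves

$$\dot w=b(w):=\alpha w^k-qg(w).$$

By (6), it increases from $w_0$ to $w^*=(\alpha(1-q)/(\beta q))^\gamma$. Put $\mu=-b'(w^*)=(2-k)\beta qw^*$. Since $w^*$ is a simple zero of $b$, the product $\dot w(a)e^{\mu a}$ has a finite positive limit.

Let $z(a)=\int_0^aw$. A file of size $V$ takes the time $T=T(V)\le V$ given by $z(T)=V$. Define

$$\kappa(a)=\frac{g(w(a))}{b(w(a))},\qquad U(a,s)=\int_0^a\kappa(a-u)e^{-su}\,du,$$

$$H_T(s)=\int_0^T\dot w(a)\,U(a,s)\big(1-e^{-s(T-a)}\big)\,da,\qquad H(s)=\frac{\mathbb E\,H_{T(V)}(s)}{\mathbb EV}. \tag{8}$$

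**Lemma 1.** *The function $H$ is the Laplace transform of some $h\in L^1(0,\infty)$. If the loss signal is $q+v(t)$, then*

$$x(t)=x^*\big(1-(h*v)(t)\big)+R(t),$$

*where the remainder has the following property. For each $\eta>0$ there is $\varepsilon>0$ such that $|R(t)|\le\eta\sup_{t'\le t}|v(t')|$ whenever this supremum is at most $\varepsilon$. If $\sup|v|\le\varepsilon$, then also $\limsup_{t\to\infty}|R|\le\eta\limsup_{t\to\infty}|v|$.*

*Proof.* Constants in this proof may depend on the equilibrium. The variational equation of (2) carries a perturbation from age $a'$ to age $a$ with the factor $\dot w(a)/\dot w(a')=O(e^{-\mu(a-a')})$. The first-order changes in the window and in the amount sent are therefore

$$w_1(t,a)=-\dot w(a)\int_0^a\kappa(a-u)v(t-u)\,du,$$

$$z_1(t,a)=-\int_0^a\kappa(a-u)\big(w(a)-w(a-u)\big)v(t-u)\,du .$$

Let $\tilde w,\tilde z$ be the true changes, and suppose that $|v|\le\varepsilon$ up to time $t$, with $\varepsilon$ small. Variation of constants and the exponential decay give $\tilde w=O(\varepsilon)$ and $\tilde w-w_1=O(\varepsilon^2)$, uniformly in $a$. Since $z(a)\ge a$, it follows that $|\tilde z|\le K\varepsilon z$ and $\tilde z-z_1=O(\varepsilon^2z)$.

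Let $f$ be the density of $V$. Then

$$\int_0^\infty\big|\bar F(z+\tilde z)-\bar F(z)+f(z)\tilde z\big|\,dz\le\int_{-K\varepsilon}^{K\varepsilon}\int_0^\infty z\,|f(z+uz)-f(z)|\,dz\,du=o(\varepsilon),$$

because $zf(z)$ is integrable and dilations are continuous in $L^1$. We substitute in (3), using $dz=w\,da$, to get

$$x(t)-x^*=\lambda\,\mathbb E\Big[\int_0^{T}w_1(t,a)\,da-z_1(t,T)\Big]+o(\varepsilon).$$

The bracket equals $-(h_T*v)(t)$, where

$$h_T(u)=\int_u^T\dot w(a)\kappa(a-u)\,da-\kappa(T-u)\big(w(T)-w(T-u)\big),\qquad 0\le u\le T .$$

The transform of $h_T$ is $H_T$. Each of the two terms in $h_T$ has integral $\int_0^T\kappa(a)(w(T)-w(a))\,da=O(T)$, so $h=\mathbb Eh_T/\mathbb EV$ is integrable. This proves the first bound on $R$.

Flows born after a time $t_0$ see only the values of $v$ after $t_0$. Older flows contribute to $R(t)$ at most a constant times $\int_{t-t_0}^\infty(\bar F(z/2)+zf(z))\,dz$, which tends to zero. This proves the second bound. ∎

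Return to the network. Let $\Pi$ be the diagonal matrix with entries $\pi_l=P_l'(\rho_l)/(C_l(1-p_l))$. Let $S_{lr}(s)=e^{-s\tau_{rl}}$ if $l\in r$, and $0$ otherwise. The loop transfer matrix is

$$M(s)=S(s)\,\mathrm{diag}\big(x_r^*(1-q_r)H_r(s\tau_r)e^{-s\tau_r}\big)\,S(-s)^{\mathsf T}\,\Pi. \tag{9}$$

**Lemma 2.**

*(i) If $\det(I+tM(i\omega))\ne0$ for all real $\omega$ and all $t\in[0,1]$, the equilibrium is locally stable.*

*(ii) If there is one link, and $1+M(s_0)=0$ for some $s_0$ with $\operatorname{Re}s_0>0$, the equilibrium is unstable.*

*Proof.* We use the Paley–Wiener theorems [17, Ch. 2]. If $m\in L^1(\mathbb R)$ and $\det(I+\hat m)$ has no zero on the imaginary axis, then $\xi\mapsto\xi+m*\xi$ has an inverse of the same form, with an integrable kernel. If $m$ is supported on $[0,\infty)$ and there is no zero in $\operatorname{Re}s\ge0$, that kernel is also supported on $[0,\infty)$.

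By Lemma 1, the deviation $\xi=y-y^*$ satisfies

$$\xi+m*\xi=n+\mathcal R,$$

where $m\in L^1(0,\infty)$ has transform $M$. The remainder $\mathcal R$ obeys the bounds of Lemma 1 with $\xi$ in place of $v$. It depends only on values of $\xi$ at least a fixed positive time in the past.

(i) Since $M(s)\to0$ at infinity in $\operatorname{Re}s\ge0$, the argument principle and the homotopy in $t$ show that $\det(I+M)$ has no zero there. Let $K$ be the norm of the causal inverse on bounded functions, and take $\eta=1/(2K)$. For small $n$, induction over time steps gives $\sup|\xi|\le2K\sup|n|$. If $n\to0$, then $\limsup|\xi|\le\frac12\limsup|\xi|$, so $\xi\to0$.

(ii) Choose $c\in(0,\operatorname{Re}s_0)$ such that $1+M$ has no zero on $\operatorname{Re}s=c$, and put $\|\xi\|=\sup_te^{-ct}|\xi(t)|$. Take $n=\varepsilon\mathbf 1_{[0,1]}$ with $\varepsilon>0$, and suppose that $|\xi|$ stays within the radius that corresponds to a given $\eta$.

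The whole-line theorem, applied to $e^{-ct}m(t)$, gives $\|\xi\|\le K(\varepsilon+\eta\|\xi\|)$. So $\|\xi\|\le2K\varepsilon$ if $\eta\le1/(2K)$. Taking Laplace transforms at $s_0$, we obtain

$$\varepsilon\,\Big|\frac{1-e^{-s_0}}{s_0}\Big|=|\hat{\mathcal R}(s_0)|\le\frac{2K\eta\,\varepsilon}{\operatorname{Re}s_0-c}.$$

For a small enough $\eta$, this fails for every $\varepsilon>0$. ∎

## III. Single bottleneck with homogeneous delay

### A. Frequency response with finite files

The following estimates are uniform in both the file size distribution and the loss probability.

**Lemma 3.** *There is a constant $A$, depending only on $\alpha,\beta,k,w_0$, such that whenever $0<q\le q_0$:*

*(a) $\operatorname{Re}H(i\omega)\ge-A$ for all real $\omega$;*

*(b) $\operatorname{Re}\big[e^{-i\omega}H(i\omega)\big]\ge-\beta\bar w-A\bar w^{1-\delta}$ for all real $\omega$;*

*(c) $|sH(s)-\beta\bar w|\le A\bar w^{1-\delta}$ for $\operatorname{Re}s\ge0$ and $|s|\ge1$.*

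*Proof.* Write $\lesssim$ for an inequality up to a constant depending only on $\alpha,\beta,k,w_0$. Fix a file size $V$ with duration $T$. Put $W=w(T)$ and $I=\int_0^Tw^{2-\delta}da$. We prove that

$$-\operatorname{Re}H_T(i\omega)\lesssim V,\qquad -\operatorname{Re}\big[e^{-i\omega}H_T(i\omega)\big]-\beta\!\int_0^T\! w^2\lesssim I,\qquad \Big|sH_T(s)-\beta\!\int_0^T\! w^2\Big|\lesssim I. \tag{10}$$

The lemma follows by averaging over $V$. Indeed, $\mathbb E\int_0^Tw^2=\bar w\,\mathbb EV$, and Jensen's inequality gives $\mathbb EI\le\bar w^{1-\delta}\mathbb EV$. By symmetry, and since $H_T(0)=0$, we may take $\omega>0$.

*Step 1: monotonicity.* Direct differentiation gives

$$\dot w\dot\kappa=(2-k)\alpha\beta w^{1+k},\qquad \nu:=\frac{\ddot\kappa}{\dot\kappa}=\alpha(1-q)w^{k-1}+(1-k)\beta qw. \tag{11}$$

The derivative of $\nu$ with respect to $w$ is $(1-k)(\beta q-\alpha(1-q)w^{k-2})$, which is negative below $w^*$. Hence $\dot\kappa$ is positive and increasing, $\nu$ is decreasing, and $\nu(T)\ge\frac\alpha2W^{-2\delta}$. Moreover,

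$$\dot w(a)\dot\kappa(a-u)=\dot w(a)\dot\kappa(a)\exp\Big(-\int_{a-u}^a\nu\Big)$$

increases with $a\ge u$. It follows that

$$a\mapsto\dot w(a)\int_0^a\dot\kappa(a-u)\,\phi(u)\,du\quad\text{is non-negative and non-decreasing for every }\phi\ge0. \tag{12}$$

A non-negative, non-decreasing function $\psi$ on $[0,T]$ is a mixture of indicators of intervals $[a_0,T]$, with total mass $\psi(T)$. Therefore, for $\operatorname{Re}s\ge0$,

$$\int_0^T\psi(a)\sin\omega(T-a)\,da\ge0,\qquad \Big|\int_0^T\psi(a)e^{-s(T-a)}\,da\Big|\le\frac{2\psi(T)}{|s|}. \tag{13}$$

Finally, $w\ge1$ gives $1\le V\le I$, and $\dot w\le\alpha w^k$ gives $\frac{d}{da}w^{2+\delta}\le3\alpha w^{2-\delta}$. Together with (11), these yield

$$W^{2+\delta}+\int_0^T\dot w\dot\kappa\,da+\int_0^T\big(g(w)-\beta w^2\big)\,da\lesssim I. \tag{14}$$

*Step 2: the start-up term.* Write $\kappa=\kappa(0)+\kappa_1$, and split $U=U^0+U^1$ and $H_T=H^0+H^1$ accordingly. By (6), $\kappa(0)\le1/q_0$.

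The function $b(w)/w^k$ decreases, so $a=\int_{w_0}^{w(a)}dw/b(w)\le w(a)/((1-k)\dot w(a))$. Hence, for $\operatorname{Re}s\ge0$,

$$|H^0(s)|\le2\kappa(0)\int_0^Ta\dot w\,da\lesssim V,\qquad |sH^0(s)|\le4\kappa(0)W\lesssim I. \tag{15}$$

For the other part, integration by parts gives

$$U^1(a,s)=\frac1s\int_0^a\dot\kappa(a-u)(1-e^{-su})\,du. \tag{16}$$

For $d\in\{0,1\}$, write $e^{-i\omega d}U^1(a,i\omega)=X_d-iY_d$, so that

$$X_d=\frac1\omega\int_0^a\dot\kappa(a-u)\big[\sin\omega(u+d)-\sin\omega d\big]du,$$

$$Y_d=\frac1\omega\int_0^a\dot\kappa(a-u)\big[\cos\omega d-\cos\omega(u+d)\big]du .$$

Then (8) becomes

$$\operatorname{Re}\big[e^{-i\omega d}H^1(i\omega)\big]=\int_0^T\dot wX_d\,\big(1-\cos\omega(T-a)\big)\,da+\int_0^T\dot wY_d\,\sin\omega(T-a)\,da. \tag{17}$$

*Step 3: passivity.* Take $d=0$. The second integral in (17) is non-negative by (12) and (13). Another integration by parts gives

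$$\omega^2X_0=\dot\kappa(0)(1-\cos\omega a)+\int_0^a\ddot\kappa(a-u)(1-\cos\omega u)\,du\ \ge\ \nu(T)\,\omega Y_0\ \ge\ 0. \tag{18}$$

So $\operatorname{Re}H^1(i\omega)\ge0$. With (15), this proves the first bound in (10).

*Step 4: the effect of the delay.* Take $d=1$, and write

$$Y_1=\frac1\omega\int_0^a\dot\kappa(a-u)\big[1-\cos\omega(u+1)\big]du-\kappa_1(a)\frac{1-\cos\omega}{\omega}.$$

By (12) and (13), the first term contributes a non-negative amount to (17). By (12), $\dot w\kappa_1$ is non-decreasing, and it is at most $g(w)$. So the second integral in (17) is at least $-2g(W)(1-\cos\omega)/\omega^2\ge-g(W)$.

For the first integral, let $\Omega=\min\{1,\sqrt{\nu(T)/2}\}$. Note that $1/\Omega\lesssim W^\delta$.

If $\omega\le\Omega$, then $\omega\tan\omega\le2\omega^2\le\nu(T)$. By (18), $X_1=X_0\cos\omega-Y_0\sin\omega\ge0$, and the first integral is non-negative.

Suppose that $\omega>\Omega$. The function $u\mapsto\dot\kappa(a-u)$ is a mixture of indicators of intervals $[0,u_0]$, with total mass $\dot\kappa(a)$. Also $\int_0^{u_0}\sin\omega(u+1)\,du\ge-(1-\cos\omega)/\omega$. Hence $X_1\ge-\kappa_1-\dot\kappa/2$. By (13), the first integral is at least

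$$-\int_0^Tg(w)\,da-\frac{2g(W)}{\Omega}-\int_0^T\dot w\dot\kappa\,da .$$

In both cases, (14) and (15) give the second bound in (10).

*Step 5: high frequencies.* By (16) and (13), $|sU^1-\kappa_1|\le2\dot\kappa/|s|$. Applying (13) once more, to $\dot w\kappa_1$, we find for $|s|\ge1$ that

$$\Big|sH^1(s)-\int_0^T\dot w\kappa_1\,da\Big|\le2g(W)+4\int_0^T\dot w\dot\kappa\,da .$$

Since $\int_0^T\dot w\kappa_1=\int_0^Tg(w)-\kappa(0)(W-w_0)$, the third bound in (10) follows from (14) and (15). ∎

### B. Local stability analysis

**Result 1.** *Consider one route through one link, under the assumptions of Section II. The equilibrium is locally stable if $G+\Delta<\pi/2$. It is unstable if $G-\Delta>\pi/2$.*

*Proof.* Take $\tau=1$, so that $M(s)=\sigma H(s)e^{-s}$. Put $e=\Delta/8=A\sigma\bar w^{1-\delta}$, and write $\exp$ for the exponential in this proof.

*Stability.* Suppose that $t\sigma H(i\omega)=-\exp(i\omega)$ for some $t\in[0,1]$ and $\omega\ge0$. Lemma 3(a) gives $\cos\omega\le e<\pi/16$. Hence $\omega\ge\frac\pi2(1-e)>1$. Lemma 3(c) then gives $\omega\le G+e$. So

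$$\pi/2\le G+(1+\pi/2)e\le G+\Delta,$$

a contradiction. Lemma 2(i) applies.

*Instability.* Let $\zeta=e/G$, so that $G(1-8\zeta)>\pi/2$ and $\zeta<1/8$. By Lemma 3(c), $\sigma sH(s)=G(1+E(s))$, where $|E(s)|\le\zeta$ for $|s|\ge1$ in the right half-plane. With $\varphi(s)=s+\operatorname{Log}s$, it suffices to solve

$$\varphi(s)=\log G+i\pi+\operatorname{Log}(1+E(s)),\qquad \operatorname{Re}s>0. \tag{19}$$

On the curve $s=u+iv$ with $v\in[\pi/2,\pi)$ and $u=-v\cot v$, we have $\operatorname{Im}\varphi=\pi$, and $|s|\exp(u)$ runs from $\pi/2$ to infinity. So the curve contains a point $s_0=u+iv$ with $\varphi(s_0)=\log G+i\pi$.

At this point $v=\pi/2+\arctan(u/v)\le\pi/2+u$, which gives $|s_0|\le\frac\pi2\exp(2u)$. Therefore $u\ge\frac13\log(2G/\pi)\ge8\zeta/3$.

The disc $|s-s_0|\le2\zeta$ thus lies in $\{\operatorname{Re}s>0,\ |s|>1\}$. There $\operatorname{Re}\varphi'\ge1$, so on its boundary

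$$|\varphi(s)-\varphi(s_0)|\ge2\zeta>|\operatorname{Log}(1+E(s))| .$$

Rouché's theorem gives a solution of (19), and Lemma 2(ii) applies. ∎

*Discussion:* The threshold is insensitive to every feature of the file sizes other than $\bar w$, up to the margin $\Delta$. Since $\int_0^V\omega_r(z)\,dz$ is convex in $V$, making the file sizes more variable in the convex order can only raise the gain, at a fixed mean and load.

## IV. Single bottleneck with heterogeneous delays

For long-lived flows, the constant $\pi/2$ remains valid when round trip times differ [8]. We now show that this is false for finite files.

**Result 2.** *For every $\varepsilon>0$ there is a single link with loss function (5), shared by two routes with the same file size distribution, such that the assumptions of Section II hold, $G_r+\Delta_r<1+\varepsilon$ on both routes, and the equilibrium is unstable.*

*Proof.* Fix $\Gamma=1+\varepsilon/2$ and $\eta\in(0,1)$ with $\Gamma'=(1-\eta)\Gamma>1$.

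*A limiting equation.* Consider

$$1+\Gamma'e^{-s}/s+cs=0. \tag{20}$$

With $\epsilon=c^{-1/2}$ and $s=\epsilon\zeta$, this reads $\zeta^2+\epsilon\zeta+\Gamma'e^{-\epsilon\zeta}=0$. At $\epsilon=0$ it has the simple root $i\sqrt{\Gamma'}$, where $d\zeta/d\epsilon=(\Gamma'-1)/2>0$. So we may fix a large $c$ for which (20) has a root with positive real part.

*Choice of the load.* For (5) and $\rho<1$,

$$P(\rho)\le\frac1{B+1},\qquad \frac B2\le\frac{\rho P'(\rho)}{P(\rho)}=B-\frac{\sum_{j\le B}j\rho^j}{\sum_{j\le B}\rho^j}\le B. \tag{21}$$

The quantity $\sigma g(w^*)/w^*$ equals $(\sigma/q)\alpha(w^*)^{k-1}$. It tends to $0$ as $\rho\to0$, and is of order $B^\gamma$ as $\rho\to1$. For each large $B$, we may therefore choose $\rho<1$ so that it equals $\Gamma$. As $B\to\infty$, we have $q\to0$, $w^*\to\infty$ and $\mu=(2-k)\alpha(1-q)(w^*)^{k-1}\to0$.

*Large files.* Fix $B$. The function $\kappa(a)e^{-\mu a}$ is bounded above and below by positive constants, and has a limit. By dominated convergence, $\dot w(a)U(a,s)\to g(w^*)/(s+\mu)$ as $a\to\infty$, uniformly in $\operatorname{Re}s\ge0$. Since $V/T\to w^*$, (8) gives

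$$\frac{\sigma H_T(s)}V-\frac{\Gamma}{s+\mu}\,\Psi(sT)\to0,\qquad \Psi(z)=1-\frac{1-e^{-z}}z, \tag{22}$$

uniformly in $\operatorname{Re}s\ge0$, as $V\to\infty$.

Let the file sizes be uniform on $[N,N+1]$. Let the two routes carry fractions $1-\eta$ and $\eta$ of the load, with $\tau_1=1$ and $\tau_2=D/T(N)$, where $D=2c\mu/(\eta\Gamma)$. As $N\to\infty$, (22) shows that $1+M(s)$ converges, locally uniformly in $\operatorname{Re}s>0$, to

$$1+\frac{\Gamma'e^{-s}}{s+\mu}+\frac{\eta\Gamma}{\mu}\Psi(sD).$$

Since $\Psi(z)=z/2+O(z^2)$, this converges in turn to the left side of (20) as $B\to\infty$. By Hurwitz's theorem, $1+M$ has a zero in the right half-plane if $B$, and then $N$, are large. Lemma 2(ii) gives instability.

Finally, $G_r\le\beta\sigma w^*<\Gamma$, and $\bar w\to w^*$ as $N\to\infty$. So $\Delta_r<\varepsilon/2$ for large $B$ and $N$. ∎

*Discussion:* Transfers that are short compared with the period of an oscillation can only postpone their traffic. Their response therefore leads the loss signal in phase, which gives the term $cs$ in (20). It resonates with the lagging response of the slow flows, and the delay makes the resonance grow. The example uses very unequal round trip times, and identifies the worst case.

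## V. Multiple bottlenecks

We now show that no network is worse than this example. The reduction to a convex combination of per-route terms follows Vinnicombe [8].

**Result 3.** *Under the assumptions of Section II, the equilibrium of a network of any topology is locally stable in each of the following cases:*

*(i) $G_r+\Delta_r<1$ for every route;*

*(ii) all round trip times are equal, and $G_r+\Delta_r<\pi/2$ for every route.*

*Proof.* Suppose that $(I+tM(i\omega))\xi=0$ with $\xi\ne0$ and $t\in[0,1]$. By symmetry we may take $\omega\ge0$. Put $v=S(i\omega)^*\Pi\xi$ and $Q=\xi^*\Pi\xi>0$. Multiplying by $\xi^*\Pi$ gives

$$Q=-t\sum_rx_r^*(1-q_r)H_r(i\omega\tau_r)e^{-i\omega\tau_r}|v_r|^2 .$$

Since $\sigma_r=(1-q_r)\sum_{l\in r}\pi_ly_l^*$, the Cauchy–Schwarz inequality gives

$$\sum_r\frac{x_r^*(1-q_r)|v_r|^2}{\sigma_r}\le\sum_rx_r^*\sum_{l\in r}\frac{\pi_l|\xi_l|^2}{y_l^*}=Q .$$

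Hence there are weights $c_r\ge0$, with $\sum_rc_r\le1$, such that

$$\sum_rc_r\,\sigma_rH_r(i\omega\tau_r)e^{-i\omega\tau_r}=-1. \tag{23}$$

In case (i), Lemma 3(b) shows that the left side has real part greater than $-1$, a contradiction.

In case (ii), take $\tau_r=1$, and put $G=\sum_rc_rG_r$ and $\Delta=\sum_rc_r\Delta_r$. Then $G+\Delta<\pi/2$. By (23) and Lemma 3(a), $\cos\omega\le\Delta/8$, so $\omega\ge\frac\pi2(1-\Delta/8)>1$. Lemma 3(c) gives $\omega\le G+\Delta/8$. These inequalities are incompatible, as in Result 1.

In both cases, Lemma 2(i) applies. ∎

The conditions are decentralised: each involves only the links and the file sizes of one route.

## VI. Impact of buffer sizing with heavy-tailed files

We now take the loss function (5) at every link, with a common buffer size $B$. Define the critical tail index

$$\chi_c=1+\gamma=\frac{3-k}{2-k}.$$

It equals $9/5$ for Compound TCP and $3/2$ for Reno. We distinguish three classes of file sizes, and assign an exponent $\theta$ to each.

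| Class | Assumption on every route | $\theta$ |
|---|---|---|
| General | none beyond Section II | $\gamma$ |
| Heavy | $\bar F_r(z)\le Kz^{-\chi}$, with $1<\chi<\chi_c$ | $\chi_c-\chi$ |
| Light | $\mathbb EV_r^{\chi_c}\le K$ | $0$ |

**Result 4.** *Fix $\eta\in(0,1)$.*

*(i) For each class there is a constant $K_0$, depending only on $\eta,\alpha,\beta,k,w_0$ and the constants of the class, with the following property. If all loads are at most $\rho<1$, all routes have at most $L$ links, and*

$$B\ge\frac1{1-\rho}\max\Big\{K_0,\ (1+\eta)\Big(\log L+\frac{\theta}{1-\theta}\log\frac1{1-\rho}\Big)\Big\}, \tag{24}$$

*then (6) holds and the equilibrium is locally stable, for every topology and all round trip times.*

*(ii) Consider one route through one link with load $\rho$. Suppose that $z^\chi\bar F(z)$ lies between two positive constants for $z\ge1$, where $1<\chi<\chi_c$, and let $\theta=\chi_c-\chi$. There is a constant $B_0$ such that, for all $\rho$ close enough to $1$, the equilibrium is unstable whenever*

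$$B_0\le B\le(1-\eta)\,\frac{\theta}{1-\theta}\cdot\frac1{1-\rho}\log\frac1{1-\rho}. \tag{25}$$

*Proof.* In terms of the amount sent, the equilibrium window satisfies

$$\frac{d}{dz}\,\omega_r^{2-k}=(2-k)\big(\alpha(1-q_r)-\beta q_r\,\omega_r^{2-k}\big).$$

This linear equation shows that $\omega_r(z)$ lies within constant factors of $(1+\min\{z,1/q_r\})^\gamma$, uniformly in $q_r\le q_0$. We integrate against $\bar F_r$ and use $\mathbb EV_r\ge1$; in the general class we simply use $\bar w_r\le w^*$. In each class this gives

$$\bar w_r\le K_1q_r^{-\theta}. \tag{26}$$

Under the hypothesis of (ii), the reverse inequality also holds, with another constant.

(i) Put $\epsilon=1-\rho$, $u=B\epsilon$ and $\Lambda=\log L+\frac\theta{1-\theta}\log\frac1\epsilon$. Then (24) gives $u\ge K_0$ and $u-\Lambda\ge\eta u/(1+\eta)$. For $u\ge1$,

$$q_r\le LP(\rho)=\frac{L\epsilon\rho^B}{1-\rho^{B+1}}\le2L\epsilon\,e^{-u}\le2e^{-(u-\Lambda)}. \tag{27}$$

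So (6) holds if $K_0$ is large. By (21),

$$\sigma_r\le B\sum_{l\in r}p_l\prod_{j\in r,\,j\ne l}(1-p_j)\le Bq_r .$$

With (26) and (27), this yields

$$G_r+\Delta_r\le K_2Bq_r^{1-\theta}\le2K_2\,u\,e^{-(1-\theta)(u-\Lambda)}\le2K_2\,u\exp\Big(-\frac{(1-\theta)\eta u}{1+\eta}\Big).$$

The right side is below $1$ if $K_0$ is large, and Result 3(i) applies.

(ii) We have $\rho^B/(B+1)\le q\le1/(B+1)$. If $B\ge B_0$ and $B_0$ is large, then (6) holds, and $\bar w$ is so large that $\Delta\le G/2$. By (21) and the reverse of (26),

$$G\ge c\,B^{\theta}\rho^{(1-\theta)B}$$

for some constant $c>0$.

The logarithm of the right side is concave in $B$, so it suffices to examine the two ends of (25). At the lower end it tends to $cB_0^\theta$ as $\rho\to1$, which exceeds $\pi$ if $B_0$ is large. At the upper end it is at least $c\,\epsilon^{-\eta\theta+o(1)}$, which tends to infinity. Hence $G-\Delta>\pi/2$ throughout (25), and Result 1 applies. ∎

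*Discussion:* In the setting of (ii), let $B^*(\rho)$ be the least size from which every buffer is locally stable. The two parts together give

$$B^*(\rho)\sim\frac{\chi_c-\chi}{1+\chi-\chi_c}\cdot\frac{1}{1-\rho}\log\frac1{1-\rho}\qquad\text{as }\rho\to1 .$$

The logarithm disappears for tails lighter than the critical one. For general file sizes, the coefficient $\theta/(1-\theta)$ in (24) is $1/(1-k)$, which is $4$ for Compound TCP and $1$ for Reno. Letting $\chi\downarrow1$ in (ii) shows that it cannot be lowered. Neither the capacities nor the round trip times appear in (24).

The dependence on $B$ differs from that in (1). With a fixed set of flows, the window is essentially fixed by the capacity, and the gain grows with $B$. With arrivals, it is the load that is fixed. The loss probability then falls geometrically in $B$, and the gain eventually falls with it. This conclusion presumes that the queuing delay remains negligible compared with the round trip time.

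The rule also preserves flow completion times. By (27), it gives $q_r\le2(1-\rho)$. The completion time is $\tau_r\int_0^{V_r}dz/\omega_r(z)\le\tau_rV_r$. For a fixed file size distribution and round trip time, dominated convergence shows that its mean tends to the loss-free value as $\rho\to1$.

The value $\chi_c=1.8$ lies between the two shapes, $1.5$ and $1.9$, whose behaviour differed in the simulations of [1]. This agreement is only suggestive. Those simulations have finitely many sources and limited access rates, and they show a dependence on the round trip time that our single-route model does not have.

## VII. Conclusions

We extended the local stability theory of Compound TCP with small buffers to a fluid model in which flows arrive and depart. For small losses and large windows, the file sizes act through a single number, the window averaged over packets. The threshold for the resulting gain is $\pi/2$ on a single route, and the best constant valid for all networks is $1$. For $M/M/1/B$ losses, this gives a buffer sizing rule that does not depend on the bandwidth-delay product, and whose order in heavy traffic changes at the tail index $(3-k)/(2-k)$.

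The results are local, and we have not optimised the constants $A$ and $K_0$. It remains to describe the oscillations in the unstable range, and to include slow start, window caps and the randomness of individual losses.
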